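\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\negl}{\mathtt{negl}}
\newcommand{\Stop}{\mathtt{stop}}
\newcommand{\E}{\mathbb{E}}

\title{Beating an Open Book Player, Two Numbers at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mirror game of Garg and Schneider, Alice and Bob alternately name numbers from $\{1,\ldots,2n\}$, with Alice starting. Whoever repeats a number loses, and the game is drawn if the numbers run out. Magen and Naor studied an `open book' Alice, whose memory and past coin flips are visible to Bob. They proved that if she has at most $n/(4c)$ bits of memory, where $c\ge2$, then a computationally unbounded Bob beats her with probability about $1-2^{-c/2}$.

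We give a short proof of their theorem by an induction that removes two numbers at a time. It needs neither the Oddtown theorem nor an amplification step. In the same model it gives more: for every fixed $\epsilon>0$, an Alice with at most $(1-\epsilon)n$ bits can be held to an exponentially small probability of a draw. The leading constant in this memory bound is optimal.
\end{abstract}

\section{Introduction}

The mirror game is played on the set $[2n]=\{1,\ldots,2n\}$. Alice names a number in each odd turn, and Bob names one in each even turn. The first player to name a number that has already appeared loses. If all $2n$ turns pass without a repetition, the game is a draw.

The game becomes interesting when memory is scarce. Bob can split the numbers into pairs beforehand and always answer with the partner of Alice's number. This \emph{mirror strategy} keeps him safe with $O(\log n)$ bits. Garg and Schneider~\cite{GS}, who introduced the game, proved that Alice has nothing comparable: to be sure of a draw, a deterministic Alice needs $\Omega(n)$ bits. Their proof rests on Berlekamp's Oddtown theorem.

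Secret randomness changes the picture. With oracle access to a random matching hidden from Bob, Alice can draw with probability $1-O(1/n)$ using $O(\sqrt n\log^2 n)$ bits~\cite{GS}. Feige~\cite{Feige} lowered this to $O(\log^3 n)$ bits when the oracle lists the pairs in random order.

\subsection*{The Open Book Setting}

Magen and Naor~\cite{MN} showed that secrecy is essential. Their \emph{open book} Alice may flip as many coins as she likes, but Bob sees her memory and every coin she has flipped so far. Their main theorem is as follows.\footnote{Theorem 4.9 of~\cite{MN}, with the range of $\delta$ written out. We use the numbering of the arXiv versions of~\cite{GS,MN}.} Let $c\geq2$ and $0<\delta<(\log c)/(4c)$. If an open book Alice has at most $2\delta n$ bits of memory, then some Bob beats her with probability at least
\begin{equation}\label{eq-MN}
1-\Big(\frac{n+1}{2n+1}\Big)^{c/2}-\negl(n).
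\end{equation}

Theirs is the only earlier proof we know of. It discards unlikely memory states, sorts the possible sets of used numbers into $(2n)^3$ layers by conditional probability, and applies the Oddtown theorem in each layer to pair the true set with a decoy. This forces Alice to make one nearly fair guess. The construction is then repeated over $c/2$ epochs, and one has to argue that the guesses do not help each other.

We replace all of these steps with a single recurrence. The result, Theorem~\ref{thm-main}, is that for $0<\epsilon\le1$ an open book Alice with at most $(1-\epsilon)n$ bits draws against a suitable Bob with probability at most $(12n)^{1/6}\,2^{-\epsilon^2n/12}$. Taking $\epsilon=2/3$ gives~\eqref{eq-MN} for all $c$ at once (Corollary~\ref{cor-MN}).

This also addresses two questions from~\cite[Section 5]{MN}. The first is whether an open book Alice with $o(n)$ bits can be held to an exponentially small chance of a draw, and the answer is yes. The second is how much memory she needs. That section describes a deterministic drawing strategy that keeps one bit for each of $n$ pairs (plus $O(\log n)$ bits if the current move is counted), so the threshold is $(1+o(1))n$.

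\paragraph{Outline of the argument:}
Bob plays at random for half of the game, looks once at Alice's memory and coins, and then plays optimally. For a fixed state of Alice, let $v(R)$ be her chance of a draw when $R$ is the set of unused numbers. Give $R$ the weight $v(R)^q$, where $q$ is a large constant. We show that the total weight is small.

Let $b$ be the number that lies in the most weight, and let $a$ be a suitable reply of Alice to $b$. On sets that contain both or neither of $a$ and $b$, Bob can mirror this one pair, which leaves a smaller game. Sets that contain $b$ but not $a$ are light, since on them Bob can open with $b$ and the reply $a$ is fatal. Sets that contain $a$ but not $b$ are no heavier, by the choice of $b$. So two more numbers multiply the total weight by only about $1+2/q$.

\paragraph{Ideas taken from earlier work:}
Cutting the game at one turn and bounding how many sets a single memory state can serve is the plan of Garg and Schneider~\cite{GS}. The random opening is due to Magen and Naor. Our Claim~\ref{claim-random} is their Claim 4.1, moved by one turn and with the product estimated more tightly. We prove everything we use, apart from the textbook inequalities in the next section.

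\section{Preliminaries}

Logarithms are to base $2$. A set is \emph{odd} if its cardinality is odd. We write $\negl(n)$ for a function that decays faster than every inverse polynomial.

Let $q>1$ be real. Jensen's inequality gives $\E[V]\le\E[V^q]^{1/q}$ for a random variable $V\geq0$. Young's inequality gives, for all $y,z\geq0$,
\begin{equation}\label{eq-young}
y^{q-1}z\;\le\;\Big(1-\frac1q\Big)y^q+\frac{z^q}{q}\;\le\; y^q+\frac{z^q}{q}.
\end{equation}

\section{The Mirror Game and a Blind Variant}

\subsection{Memory and randomness}

We use the model of~\cite{MN}. Alice has a memory state $x\in\{0,1\}^m$. Before each of her moves she may draw a fresh random string, which she can reread for free from then on. She computes her new state from the old state, Bob's last move, the turn number and the strings drawn so far. Her move is a function of the new state and these strings.

Bob knows Alice's strategy and has no limit on his time or memory. He sees her state and the strings she has already drawn, but not the ones she will draw later.

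\subsection{The blind game}

The following game models the second half of the mirror game. In it, Alice has unlimited memory but is not told which numbers are still available.

\begin{definition}
In the \emph{blind game} on a finite set $U$ the players alternate, and Bob starts. In his turn Bob names an element of $U$. In her turn Alice either names an element of $U$ that has not been named yet, or says $\Stop$, which ends the game. Let $R\subseteq U$ be odd.
\begin{itemize}
\item Alice \emph{clears} $R$ if the elements named during the game are exactly those of $R$, each named once.
\item A deterministic strategy of Bob is \emph{legal for $R$} if, in every play that follows it, he names a new member of $R$ whenever the elements named so far are distinct members of $R$.
\end{itemize}
\end{definition}

Legal strategies exist, because $R$ is odd and an even number of elements has been named whenever Bob is to move. This is where parity enters the proof.

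The blind game is finite. A \emph{strategy} $\sigma$ of Alice is any probability distribution over her deterministic strategies. Its \emph{value} on an odd set $R\subseteq U$ is
\[
v_\sigma(R)=\min_{\beta\text{ legal for }R}\ \Pr[\sigma\text{ clears $R$ against }\beta].
\]
We call a minimizing $\beta$ \emph{optimal for $R$ against $\sigma$}. Note that $\beta$ may depend on $R$, whereas a single $\sigma$ has to serve all sets.

\section{Bob's Strategy and Its Analysis}

Section~\ref{sec-blind} shows that no strategy in the blind game has a large value on many sets. Section~\ref{sec-win} applies this to each of Alice's memory states.

\subsection{A Blind Alice Clears Few Sets}\label{sec-blind}

Fix a real $q>1$. Let $Z_j$ be the supremum of $\sum_{R\text{ odd}}v_\sigma(R)^q$ over all strategies $\sigma$ for the blind game on a set of size $2j$.

For the next two claims, fix a set $U$ of size $2j$, where $j\ge2$, and a strategy $\sigma$ on $U$. Give each odd $R\subseteq U$ the \emph{weight} $w(R)=v_\sigma(R)^q$.

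\begin{claim}\label{claim-mirror}
For all distinct $a,b\in U$, the odd sets that contain both or neither of $a$ and $b$ have total weight at most $Z_{j-1}$.
\end{claim}

\begin{proof}
Define a strategy $\sigma'$ on $U'=U\setminus\{a,b\}$ that runs $\sigma$ with one change. If $\sigma$ names $a$ or $b$, then $\sigma'$ does not announce this move. It feeds $\sigma$ the other element of the pair as Bob's answer, and carries on.

Let $T\subseteq U'$ be odd, and let $\beta'$ be optimal for $T$ against $\sigma'$. Let $\beta$ be the strategy on $U$ that answers $a$ with $b$ and $b$ with $a$, and otherwise follows $\beta'$, ignoring that exchange. Then $\beta$ is legal for both $R=T$ and $R=T\cup\{a,b\}$. Indeed, suppose that the elements named so far are distinct members of $R$. If Alice has just named $a$ or $b$, then $R=T\cup\{a,b\}$ and the other element of the pair is new. Otherwise $\beta'$ supplies a new member of $T$.

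A play of $\sigma$ against $\beta$ clears at most one of these two sets. Deleting $a$ and $b$ from it gives the play of $\sigma'$ against $\beta'$ with the same coins. So if $\sigma$ clears either set, then $\sigma'$ clears $T$. Hence
\[
v_\sigma(T)+v_\sigma(T\cup\{a,b\})\le v_{\sigma'}(T).
\]
Since $q>1$, this implies $w(T)+w(T\cup\{a,b\})\le v_{\sigma'}(T)^q$. Now sum over $T$.
\end{proof}

\begin{claim}\label{claim-open}
For every $b\in U$ there is an $a\in U\setminus\{b\}$ such that the odd sets that contain $b$ but not $a$ have total weight at most $1+Z_{j-1}/q$.
\end{claim}

\begin{proof}
Suppose that Bob opens with $b$. For $a\in U\setminus\{b\}$, let $\pi_a$ be the probability that Alice replies with $a$. Conditioned on this reply, the rest of her play is a strategy $\sigma_a$ on $U\setminus\{a,b\}$. If $\pi_a=0$, choose $\sigma_a$ arbitrarily.

Let $\mathcal F$ consist of the odd sets that contain $b$, except for $\{b\}$ itself. To clear $R\in\mathcal F$, Alice must reply with some $a\in R\setminus\{b\}$. Bob can then play optimally for $R\setminus\{a,b\}$ against $\sigma_a$. Therefore
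\[
v_\sigma(R)\le\sum_{a\in R\setminus\{b\}}\pi_a\,v_{\sigma_a}(R\setminus\{a,b\})
\qquad\text{for all }R\in\mathcal F.
\]
These inequalities remain true if we add the probability of the reply $\Stop$ to one of the $\pi_a$, so we may assume that $\sum_{a\neq b}\pi_a=1$. Multiplying by $v_\sigma(R)^{q-1}$ and applying~\eqref{eq-young} to each term gives
\[
w(R)\le\sum_{a\in R\setminus\{b\}}\pi_a\Big(w(R)+\frac1q\,v_{\sigma_a}(R\setminus\{a,b\})^q\Big),
\]
that is,
\[
\sum_{a\in U\setminus R}\pi_a\,w(R)\le\frac1q\sum_{a\in R\setminus\{b\}}\pi_a\,v_{\sigma_a}(R\setminus\{a,b\})^q .
\]
Sum over $R\in\mathcal F$ and exchange the order of summation:
\[
\sum_{a\ne b}\pi_a\sum_{R\in\mathcal F:\,a\notin R}w(R)
\;\le\;\frac1q\sum_{a\neq b}\pi_a\sum_{R\in\mathcal F:\,a\in R}v_{\sigma_a}(R\setminus\{a,b\})^q
\;\le\;\frac{Z_{j-1}}q .
\]
So for some $a$ the inner sum on the left is at most $Z_{j-1}/q$. The omitted set $\{b\}$ has weight at most $1$.
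\end{proof}

\begin{lemma}\label{lemma-weight}
For every $n\geq1$ we have $Z_n\le q(1+2/q)^n-q$.
\end{lemma}

\begin{proof}
Let $U$ and $\sigma$ be as above. Choose $b\in U$ to maximize $\sum_{R\ni b}w(R)$, and take $a$ from Claim~\ref{claim-open}. By the choice of $b$, the sets that contain $a$ but not $b$ weigh no more in total than those that contain $b$ but not $a$. Claim~\ref{claim-mirror} covers all the remaining sets. As $\sigma$ was arbitrary,
\[
Z_j\le Z_{j-1}+2\Big(1+\frac{Z_{j-1}}q\Big),
\qquad\text{that is,}\qquad
Z_j+q\le\Big(1+\frac2q\Big)(Z_{j-1}+q).
\]
A set of size $2$ has two odd subsets, so $Z_1+q\le 2+q=q(1+2/q)$. The lemma follows by induction.
\end{proof}

Letting $q\to\infty$ shows that a strategy on $[2n]$ has value $1$ on at most $2n$ sets. This is the counterpart of the bound that Garg and Schneider derive from the Oddtown theorem~\cite[Claim 14]{GS}. With $q$ finite, the lemma also controls the sets of small value, which is why no amplification is needed.

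\subsection{Bob Wins With All but Exponentially Small Probability}\label{sec-win}

We return to the mirror game. Put $k=\lfloor (n-1)/2\rfloor$, and let $r$ denote the random strings that Alice draws for her moves up to and including turn $2k+1$.

Her later play depends on the past only through $r$ and her state $x$ after that turn. So every pair $(x,r)$ defines a strategy $\sigma_{x,r}$ for the blind game on $[2n]$: run Alice from $(x,r)$ with fresh coins, starting with Bob's move in turn $2k+2$. Say $\Stop$ after turn $2n$, or earlier if she is about to repeat a number named in the blind game.

\begin{tcolorbox}
\textbf{Bob's strategy}
\begin{enumerate}
\item In turns $2,4,\ldots,2k$, name a uniformly random unused number.
\item After turn $2k+1$, if Alice has not lost, read $x$ and $r$. The set $R$ of unused numbers is odd. From now on, follow a strategy that is optimal for $R$ against $\sigma_{x,r}$.
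\end{enumerate}
\end{tcolorbox}

By legality, Bob is never the first to repeat a number. Once Step 2 begins, Alice draws exactly when $\sigma_{x,r}$ clears $R$, and this has probability $v_{\sigma_{x,r}}(R)$.

\begin{claim}\label{claim-random}
Fix $r$ and a set $R\subseteq[2n]$. Conditioned on $r$, the probability that Step 2 begins with $R$ as the set of unused numbers is at most $2n\cdot2^{-n}$.
\end{claim}

\begin{proof}
The event requires that $S=[2n]\setminus R$ has size $2k+1$ and that the first $2k+1$ moves are distinct members of $S$. Bob's coins are independent of $r$. If the $2i-1$ moves before his $i$th move are distinct members of $S$, then his move falls in $S$ with probability
\[
\frac{2k-2i+2}{2n-2i+1}\le\frac{k-i+1}{n-i}.
\]
The product of these bounds over $i=1,\ldots,k$ is $1/\binom{n-1}{k}$. Finally, $\binom{n-1}{k}\geq 2^{n-1}/n$, since it is the largest of $n$ binomial coefficients whose sum is $2^{n-1}$.
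\end{proof}

\begin{theorem}\label{thm-main}
Let $n\geq1$ and $0<\epsilon\le1$. For every open book Alice with $m\le(1-\epsilon)n$ bits of memory, there is a strategy for Bob that never loses and that wins with probability at least
\[
1-(12n)^{1/6}\cdot2^{-\epsilon^2n/12}.
\]
\end{theorem}

\begin{proof}
Bob uses the strategy above. It is enough to prove the bound conditioned on each value of $r$, so fix $r$. Let $V=v_{\sigma_{x,r}}(R)$ if Step 2 begins with state $x$ and unused set $R$, and let $V=0$ if Alice loses earlier. She draws with probability $\E[V]$. By Claim~\ref{claim-random} and Lemma~\ref{lemma-weight}, for every $q>1$,
\[
\E[V^q]\;\le\;2n\,2^{-n}\sum_{x\in\{0,1\}^m}\ \sum_{R\text{ odd}}v_{\sigma_{x,r}}(R)^q
\;\le\;2nq\cdot2^{-\epsilon n}\Big(1+\frac2q\Big)^n .
\]
Take $q=6/\epsilon$, so that $(1+2/q)^n\le e^{\epsilon n/3}\le2^{\epsilon n/2}$. By Jensen's inequality,
\[
\E[V]\;\le\;(2nq)^{1/q}\,2^{-\epsilon n/(2q)}\;\le\;(12n)^{1/6}\,2^{-\epsilon^2n/12},
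\]
where the last step uses that $(2nq)^{1/q}$ decreases in $q$ for $q\geq6$.
\end{proof}

The results of Magen and Naor~\cite[Theorems 4.6 and 4.9, Corollary 4.10]{MN} are special cases.

\begin{corollary}\label{cor-MN}
Every open book Alice with $m\le n/3$ bits of memory loses to some Bob with probability at least $1-(12n)^{1/6}\,2^{-n/27}$. In particular, she loses with probability at least
\begin{enumerate}
\item $\frac{n}{2n+1}-\negl(n)$, if $m\le0.2n$;
\item $1-\big(\frac{n+1}{2n+1}\big)^{c/2}-\negl(n)$, if $m\le2\delta n$, where $c\geq2$ and $0<\delta<(\log c)/(4c)$;
\item $1-2^{-c/2}$, if $m\le n/(4c)$, where $c\geq2$ is fixed and $n$ is large enough.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm-main} with $\epsilon=2/3$. The term $(12n)^{1/6}\,2^{-n/27}$ is negligible. In all three cases $m\le n/3$; for the second, note that $2\delta<(\log c)/(2c)\le(\log e)/(2e)<0.27$.
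\end{proof}

\section{Further Work}

\noindent\textbf{An efficient Bob:}
Step 2 calls for an optimal strategy in a game tree of exponential size or more. The question from~\cite{MN} of whether a computationally efficient Bob can win is not settled here.

\medskip
\noindent\textbf{Close to the threshold:}
The bound in Theorem~\ref{thm-main} is informative when $n-m>\sqrt{2n\log(12n)}$, and $n+O(\log n)$ bits guarantee a draw. Can an open book Alice who is content to draw with constant probability save $n^{\Omega(1)}$ bits below $n$? More generally, is the quadratic dependence on $\epsilon$ in the exponent the right one?

\end{document}
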